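# A Simple Proof of the Preservation Theorems for Monotone Residual and Past Extropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be lifetimes with densities and a common right endpoint. Suppose that $X$ is smaller than $Y$ in the likelihood ratio order and that the hazard ratio $\lambda_Y/\lambda_X$ is increasing. Kayid showed that $Y$ then has decreasing residual extropy whenever $X$ does. We prove this theorem by freezing the hazard ratio at one age and integrating a single pointwise inequality. The proof uses no outside lemma and no smoothness of the densities. The dual theorem for past extropy, under the mirrored hypotheses, follows by a change of sign.

**Key Words:** Residual extropy; Past extropy; Hazard rate; Likelihood ratio order; Order statistics; Records.

## 1 Introduction

The uncertainty of a nonnegative random variable (RV) $X$ with density $f_X$ is classically measured by the Shannon entropy $-\mathbb E[\log f_X(X)]$. Lad *et al.* [1] proposed a complementary measure, the extropy, whose continuous form is $-\frac12\int_0^\infty f_X^2(x)\,dx$.

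Write $F_X$ for the distribution function and $S_X=1-F_X$ for the survival function. For a unit still working at age $t$, the relevant quantity is the residual extropy (REX) of Qiu and Jia [2],

$$
\mathfrak J(X;t)=-\frac{1}{2S_X^2(t)}\int_t^\infty f_X^2(x)\,dx,\qquad S_X(t)>0. \tag{1}
$$

For a unit that has failed by time $t$, it is the past extropy (PEX),

$$
\widetilde{\mathfrak J}(X;t)=-\frac{1}{2F_X^2(t)}\int_0^t f_X^2(x)\,dx,\qquad F_X(t)>0. \tag{2}
$$

Both may equal $-\infty$. They are studied through the hazard rate $\lambda_X=f_X/S_X$ and the reversed hazard rate $\tau_X=f_X/F_X$, respectively.

**Definition 1.1.** The RV $X$ is called

- DREX (decreasing residual extropy) if $\mathfrak J(X;t)$ decreases in $t$;
- IPEX (increasing past extropy) if $\widetilde{\mathfrak J}(X;t)$ increases in $t$.

The main theorem of Kayid [3, Theorem 3.3] states that the DREX property passes from $X$ to $Y$ when $X\le_{lr}Y$ and the ratio $\lambda_Y/\lambda_X$ is defined and increasing. The DREX closure results of that paper for order statistics, coherent systems and records all rest on it. Its proof splits the derivative of $\mathfrak J(Y;t)$ into two integrals. One of them has an integrand of varying sign. It is rewritten with the weight $(f_Y/f_X)^2$ and bounded by Lemma 7.1 of Barlow and Proschan [4], which requires a whole family of tail inequalities. The argument is then carried out again for the PEX [3, Theorem 4.1].

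There are close earlier results. Asadi and Ebrahimi [5] proved a theorem of this type for residual Shannon entropy under the extra condition that $S_Y/S_X$ has a finite limit. As reported in [3, Remark 3.1], the argument of Toomaj *et al.* [6] gives the REX statement under the same extra condition. That condition already fails for two exponential laws with different rates. Li and Zhang [7] studied the corresponding monotonicity questions for residual Rényi entropy, whose case of order two is an increasing transform of the REX. As we recall it, their paper contains a preservation theorem of the same form as Kayid's.

This paper proves the full theorem without the splitting, the weight or the Barlow–Proschan lemma. We fix an age $t$ and keep from the two ordering hypotheses only the bounds

$$
\theta\lambda_X\le\lambda_Y\le\lambda_X\quad\text{after }t,\qquad \theta=\lambda_Y(t)/\lambda_X(t).
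$$

These give a pointwise inequality, which we integrate. They also make the boundary term vanish, so no condition on $S_Y/S_X$ is needed.

Two ingredients are not new. The derivative test (6) below is standard and is also the starting point in [3]. The device of multiplying by a survival factor and integrating up to the endpoint is one we recall from [5]. What we add is the comparison with the constant multiple $\theta\,\mathfrak J(X;\cdot)$ and the estimate that removes the boundary term. No result of the cited papers is used in the proofs.

Section 2 fixes conventions and derives two elementary facts. Section 3 proves the theorem on residual extropy and applies it to parallel systems and records. Section 4 deduces the theorem on past extropy, and Section 5 concludes.

## 2 Preliminaries

Monotonicity is meant in the weak sense. A hypothesis on $\lambda_Y/\lambda_X$ presupposes that the two hazard rates are defined at the same ages. Thus $X$ and $Y$ have a common right endpoint $b\le\infty$, as is implicit in [3]. Points at which a ratio takes the form $0/0$ are disregarded.

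Ages range over an interval $(a,b)$, with $a=0$ for lifetimes. Nonnegativity plays no role in Sections 2 and 3, so there we also allow real-valued RVs and $a=-\infty$, with the REX still given by (1).

### 2.1 The likelihood ratio order

We write $X\le_{lr}Y$ if $f_Y/f_X$ is increasing, that is, if $f_Y(x)f_X(y)\le f_X(x)f_Y(y)$ for $x\le y$. Integrating over $y>x$ gives

$$
\lambda_Y(x)\le\lambda_X(x),\qquad x<b. \tag{3}
$$

### 2.2 The derivative test

Put

$$
\alpha(x)=-4\mathfrak J(X;x)=\frac{2}{S_X^2(x)}\int_x^b f_X^2,\qquad
\beta(x)=-4\mathfrak J(Y;x)=\frac{2}{S_Y^2(x)}\int_x^b f_Y^2 . \tag{4}
$$

If $\alpha$ is finite, it is locally absolutely continuous, and the quotient rule gives

$$
\alpha'=2\lambda_X(\alpha-\lambda_X)\quad\text{almost everywhere (a.e.).} \tag{5}
$$

Since $\alpha\ge\lambda_X$ is automatic where $\lambda_X=0$, it follows that

$$
X\text{ is DREX}\iff \alpha\ge\lambda_X\ \text{ a.e.} \tag{6}
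$$

The same test applies to $Y$ when $\beta$ is finite.

## 3 Results on Residual Extropy

We begin with the main theorem, which is Theorem 3.3 of [3].

**Theorem 3.1.** *Let $X$ and $Y$ have densities and a common right endpoint $b\le\infty$. If $X\le_{lr}Y$, the ratio $\lambda_Y/\lambda_X$ is increasing, and $X$ is DREX, then $Y$ is DREX.*

**Proof.** Suppose first that $\alpha$ and $\beta$ are finite. By (6), it suffices to show that $\beta(t)\ge\lambda_Y(t)$ at every age $t$ where $\alpha(t)\ge\lambda_X(t)$ and $\lambda_Y(t)>0$. Fix such a $t$ and let $\theta=\lambda_Y(t)/\lambda_X(t)>0$. The monotonicity of the hazard ratio and (3) give

$$
\theta\lambda_X\le\lambda_Y\le\lambda_X\qquad\text{on }[t,b). \tag{7}
$$

Since $\alpha-\lambda_X\ge0$ a.e., (5) and (7) yield $\alpha'\ge2\lambda_Y(\alpha-\lambda_X)$. Hence, a.e. on $(t,b)$,

$$
-\theta\,(S_Y^2\alpha)'=\theta S_Y^2\,(2\lambda_Y\alpha-\alpha')\le2\theta\lambda_X\lambda_YS_Y^2\le 2f_Y^2 . \tag{8}
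$$

The function $S_Y^2\alpha$ tends to zero at $b$. Indeed, for $t\le x\le y<b$, (7) gives

$$
\theta\,\frac{f_X(y)}{S_X(x)}=\theta\lambda_X(y)e^{-\int_x^y\lambda_X}\le\lambda_Y(y)e^{-\int_x^y\lambda_Y}=\frac{f_Y(y)}{S_Y(x)} .
$$

Squaring and integrating over $y$, we obtain

$$
\theta^2S_Y^2(x)\alpha(x)\le2\int_x^b f_Y^2, \tag{9}
$$

and the right side tends to zero as $x\uparrow b$. Integrating (8) over $(t,b)$ and dividing by $S_Y^2(t)$ therefore gives

$$
\beta(t)\ge\theta\alpha(t)\ge\theta\lambda_X(t)=\lambda_Y(t),
$$

as required.

It remains to allow infinite values. If $\beta\equiv\infty$, there is nothing to prove. Otherwise $f_Y^2$ is integrable near $b$. Inequality (9) used only (7), which holds for any $t$ with $\lambda_Y(t)>0$. So $\alpha$ is finite near $b$, and hence everywhere because it is increasing. Then $f_Y\le\lambda_Y\le f_X/S_X$ shows that $f_Y^2$ is locally integrable on $(a,b)$. Thus $\beta$ is finite too, and we are in the case already treated. $\square$

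**Remark 3.1.** The inequality $\beta(t)\ge\theta\alpha(t)$ used no monotonicity of any ratio. If $X$ is DREX, $X$ and $Y$ share the right endpoint $b$, and (7) holds for some constant $\theta>0$, then

$$
\mathfrak J(Y;t)\le\theta\,\mathfrak J(X;t).
$$

This is trivial when $\beta(t)=\infty$. Otherwise (9) makes $\alpha$ finite, and (8) can be integrated as above. Equality holds when $X$ and $Y$ are exponential with rates $1$ and $\theta\le1$.

**Remark 3.2.** The likelihood ratio order entered only through (3). It can therefore be replaced in Theorem 3.1 by the hazard rate order $\lambda_Y\le\lambda_X$, without the limit condition discussed in [3, Remark 3.1]. The two versions of the theorem are in fact equivalent. The hazard rate order makes $S_Y/S_X$ increasing, so $f_Y/f_X=(\lambda_Y/\lambda_X)(S_Y/S_X)$ is increasing whenever the hazard ratio is.

To illustrate the theorem, we recover two of its applications [3, Corollary 3.1 and Theorem 3.6]. For independent copies of $X$, let $X_{n:n}$ be the maximum of the first $n$, which is the lifetime of a parallel system. Let $U_n$ be the $n$-th upper record value.

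**Corollary 3.1.** *If $X$ is DREX, then so are $X_{n:n}$ and $U_n$.*

**Proof.** Both RVs have the same right endpoint as $X$. With $\Lambda=-\log S_X$, their densities are $nF_X^{n-1}f_X$ and $\Lambda^{n-1}f_X/(n-1)!$, so both dominate $X$ in the likelihood ratio order. The ratios of their hazard rates to $\lambda_X$ are

$$
\frac{nF_X^{n-1}}{\sum_{j=0}^{n-1}F_X^{j}}
\qquad\text{and}\qquad
\frac{\Lambda^{n-1}/(n-1)!}{\sum_{j=0}^{n-1}\Lambda^{j}/j!}.
$$

Dividing each numerator and denominator by its highest power shows that these ratios increase. Theorem 3.1 now applies. $\square$

## 4 Results on Past Extropy

The past of $X$ is the future of $-X$. For this reason the dual result, Theorem 4.1 of [3], needs no further computation.

**Theorem 4.1.** *Let $X$ and $Y$ be nonnegative RVs with densities and a common left endpoint $\ell$. If $X\ge_{lr}Y$, the ratio $\tau_Y/\tau_X$ is decreasing, and $X$ is IPEX, then $Y$ is IPEX.*

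**Proof.** For $Z\in\{X,Y\}$ and $t>\ell$,

$$
f_{-Z}(-t)=f_Z(t),\qquad \lambda_{-Z}(-t)=\tau_Z(t),\qquad \mathfrak J(-Z;-t)=\widetilde{\mathfrak J}(Z;t).
$$

The hypotheses therefore say that, on $(a,b)=(-\infty,-\ell)$, we have $-X\le_{lr}-Y$, the ratio $\lambda_{-Y}/\lambda_{-X}$ is increasing, and $-X$ is DREX. By Theorem 3.1, $-Y$ is DREX, which means that $Y$ is IPEX. $\square$

As in Section 2, the common endpoint only expresses that the two reversed hazard rates are defined at the same times. Reflection also recovers the result on series systems [3, Theorem 4.3].

**Corollary 4.1.** *If $X$ is IPEX, then so is the minimum $X_{1:n}$ of $n$ independent copies of $X$.*

**Proof.** The RV $-X_{1:n}$ is the maximum of $n$ independent copies of the DREX variable $-X$. Apply Corollary 3.1. $\square$

## 5 Conclusion

Kayid's preservation theorem for the DREX class follows from integrating the pointwise inequality (8). The ordering hypotheses are needed only to place $\lambda_Y$ between $\theta\lambda_X$ and $\lambda_X$ beyond a fixed age, and the IPEX theorem is the same statement with time reversed. The closure results that [3] derives from these two theorems thus no longer depend on the Barlow–Proschan lemma.

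## References

[1] F. Lad, G. Sanfilippo and G. Agrò, Extropy: complementary dual of entropy, *Statistical Science* 30 (2015), 40–58.

[2] G. Qiu and K. Jia, The residual extropy of order statistics, *Statistics & Probability Letters* 133 (2018), 15–22.

[3] M. Kayid, Further results involving residual and past extropy with their applications, arXiv:2406.14985 (2024).

[4] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing: Probability Models*, Holt, Rinehart and Winston, New York, 1975.

[5] M. Asadi and N. Ebrahimi, Residual entropy and its characterizations in terms of hazard function and mean residual life function, *Statistics & Probability Letters* 49 (2000), 263–269.

[6] A. Toomaj, M. Hashempour and N. Balakrishnan, Extropy: characterizations and dynamic versions, *Journal of Applied Probability* 60 (2023), 1333–1351.

[7] X. Li and S. Zhang, Some new results on Rényi entropy of residual life and inactivity time, *Probability in the Engineering and Informational Sciences* 25 (2011), 237–250.
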